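# Trading Tasks for Computation: Tight Statistical-Query Exponents for Distribution-Free Pretraining of In-Context Feature Selectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can classify in context by attending to the demonstrations that share a latent pattern with the query. Li et al. analyzed how this mechanism is learned when the $M$ patterns are orthogonal. We ask how many pretraining tasks are needed if one assumes only that some attention head matches patterns with a margin. With unlimited computation, $\lceil\log_2M\rceil$ tasks suffice. For polynomial-cost statistical-query (SQ) pretraining on worst-case input distributions, we prove that $\Theta(M)$ tasks are necessary and sufficient.

Quantitatively, take dimension $d\ge M^C$, margin $d^{-2}$ and prompts of length at most $d^c$, where $C,c$ are absolute constants. Then every family of $T\le M/C$ tasks has SQ cost $d^{\Omega(M/T)}$, whatever the architecture. For $T\ge2\sqrt M+2$, some family attains $d^{O(M/T)}$. If the patterns have pairwise overlap at most $\vartheta\le\min\{1/100,1/\log M\}$ and $T\ge\lceil\log_2M\rceil$, the optimal exponent is of order $\log(M/T)/\log(1/\vartheta)$ whenever this ratio is large.

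On the positive side, hinge-loss SGD on fewer than $2M$ tasks trains the keys and queries of a softmax head on every input distribution with a margin, with dimension-free sample complexity. This result uses one-shot training prompts, frozen value and MLP layers, and hard attention at test time.

## 1 Introduction

In-context learning (**ICL**) lets a pretrained model solve a new task from a few labeled demonstrations [4]. Whether this ability appears depends strongly on the number of tasks seen in pretraining [21]. For linear attention and linear regression, the statistical side of this dependence is well understood [16, 19, 25].

For nonlinear Transformers, Li et al. [18, 17] proposed a model in which each input contains one of $M$ relevant patterns and a task assigns labels to patterns. The trained attention layer acts as a feature selector. It ignores irrelevant features and retrieves the demonstrations that have the query's pattern. Their analysis, like that of [12], assumes orthogonal patterns. It also asks for at least $M$ training tasks [18, Lemma 1].

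That count comes from covering the patterns by tasks that involve two patterns each. A task that labels many patterns carries more information, and $\lceil\log_2M\rceil$ such tasks already distinguish all patterns. This leaves two questions open. Can the selector be trained without orthogonality? Is there a real reason to use as many as $M$ tasks?

We answer both questions affirmatively, and the reason turns out to be computational. Our contributions are as follows.

First, we prove a distribution-free training guarantee for a softmax head. If some head matches patterns with a margin, SGD on the hinge loss finds an accurate one from fewer than $2M$ tasks. Training uses one-shot prompts and frozen value and MLP layers, and testing uses hard attention.

Second, we prove an SQ lower bound for **every** family of $T\le M/C$ tasks and every architecture. In dimension $d\ge M^C$, with prompts of length at most $d^c$, the worst-case cost is $d^{\Omega(M/T)}$. A superpolynomial bound persists in the additive data model of [18] when orthogonality is relaxed to overlap $1/\log M$ and $T\le M^{0.99}$. We match both exponents up to constant factors, the first for $T\ge2\sqrt M+2$ and the second for $T\ge\lceil\log_2M\rceil$. The closest earlier lower bounds [7, 9] concern specially structured label channels, so they do not exclude a well-chosen small family of tasks.

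Third, we show that drawing the tasks at random, after the input distribution is fixed, does not remove the barrier when high accuracy is required.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural unless marked. $C$ is a sufficiently large absolute constant and $c>0$ is a sufficiently small one.

## 2 Problem Formulation

An *instance* consists of pattern frequencies $p_1,\dots,p_M\in[0,2/3]$ that sum to one, and distributions $\mathcal D_1,\dots,\mathcal D_M$ on $\mathbb R^d$. A *task* is a map $f:[M]\to[-1,1]$. To generate an example $(x,y)$ of the task, draw $j\sim p$ and then, independently, $x\sim\mathcal D_j$ and $y\in\{\pm1\}$ with mean $f(j)$. Thus $f(j)=0$ gives the coin-flip labels of [18]. A task is *deterministic* if its values are $\pm1$.

Pretraining uses tasks $f_1,\dots,f_T$. A training prompt $P$ consists of $l+1$ independent examples of one task, with the last label $y$ hidden. The network is

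$$F(P)=\mathrm{Relu}(u)-\mathrm{Relu}(-u),\qquad u=\frac{2\sum_{i=1}^l y_ie^{s_i}}{1+\sum_{i=1}^le^{s_i}},\qquad s_i=(W_Kx_i)^\top W_Qx_{l+1}. \tag{1}$$

This is the one-layer Transformer of [18] with a zero token added to the prompt. Its keys and queries read only the inputs, and its value and MLP layers are frozen to read the labels. We write $W=W_K^\top W_Q$. At test time we use *hard attention*, which returns the label of a demonstration with the largest score.

We test on two-pattern tasks, as in [18]. Draw $a,b\sim p$ independently, conditioned on $a\ne b$. The prompt contains one input from $\mathcal D_a$ labeled $+1$ and one from $\mathcal D_b$ labeled $-1$. The query comes from $\mathcal D_a$ or $\mathcal D_b$ with equal probability. The *risk* $\mathcal R$ of a predictor is its error probability in this test. Guessing has risk $1/2$.

**Training Algorithm.** Start from $W_K=I$ and $W_Q=0$. At each of $N$ steps, draw a uniform training task and a prompt with $l=1$. Update both matrices by a gradient step of size $\eta$ on $\max\{0,1-yF\}$, treating the hinge as active at its kink. Return a uniformly random one of the first $N$ iterates. The algorithm never sees task identities.

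**General learners.** An *SQ learner* [13] repeatedly chooses a training task and a $[-1,1]$-valued function of a fully labeled prompt. It receives the function's mean up to an adversarial error $\tau$, called the tolerance. It may use unlimited computation and output any predictor. Its *cost* is the larger of its number of queries and $1/\tau$. This model includes training any architecture with bounded population gradients that are known up to error $\tau$. See [1] for its relation to mini-batch SGD.

## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**P1. Uncorrelated tasks turn one-shot pretraining into a Perceptron.** If the demonstration and the query have different patterns, their labels agree at random. The linear part of the hinge loss cancels this noise. In expectation, only wrongly matched pairs contribute to the gradient.

**P2. Each task imposes only a few linear constraints.** Hiding the first $D$ moments of a relevant direction from $T$ tasks requires $(T+1)D$ equations. With $M$ patterns these equations can be solved for $D\approx M/T$, whatever the tasks are.

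**P3. Tasks can be exchanged for computation.** A task that singles out $r$ patterns is a polynomial threshold function of degree $r$. About $2M/r$ such tasks identify every pattern, provided $r\le\sqrt M$.

### 3.2 Training Data Modeling

**Definition 1.** An instance is *$\gamma$-separable* if all inputs lie in the unit ball and there is a matrix $W_*$ with $\|W_*\|_F\le1$ that has the following property. For all $x\in\operatorname{supp}\mathcal D_j$ and $x'\in\operatorname{supp}\mathcal D_{j'}$,

$$x^\top W_*x'\ge\gamma\ \text{ if } j=j',\qquad x^\top W_*x'\le-\gamma\ \text{ if } j\ne j'.$$

In words, some head scores the matching demonstrations above the zero token and all other demonstrations below it.

**Definition 2.** Let $0<\vartheta\le1/100$. An instance is *$\vartheta$-incoherent* if there are unit vectors $\mu_1,\dots,\mu_M$ with $|\mu_j^\top\mu_{j'}|\le\vartheta$ for $j\neq j'$, such that each input of pattern $j$ has the form

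$$x=\lambda\mu_j+\nu+o,\qquad \lambda\in[1/2,2],\quad \nu\perp\mu_1,\dots,\mu_M,\quad\|\nu\|\le\sqrt d,\quad\|o\|\le\vartheta. \tag{2}$$

This is the decomposition of [18] into a relevant pattern, an irrelevant part and noise, with orthogonality among the relevant patterns relaxed.

Let $\Pi$ project onto the span of the $\mu_j$. Then $x^\top\Pi x'\ge0.2$ for equal patterns and $x^\top\Pi x'\le0.1$ otherwise. After appending a constant coordinate and rescaling, an incoherent instance is therefore $\Omega(d^{-3/2})$-separable.

### 3.3 Distribution-Free Generalization with Sample Complexity Analysis

For two independent inputs $x,x'$ with patterns $j,j'$, define the matching error

$$\operatorname{err}(W)=\Pr\big(\mathbb 1[x^\top Wx'>0]\ne\mathbb 1[j=j']\big).$$

**Theorem 1** (SGD with uncorrelated tasks). *Let the instance be $\gamma$-separable. Let the tasks be deterministic, with $|\frac1T\sum_tf_t(j)f_t(j')|\le\zeta\le1/2$ for all $j\ne j'$. With $\eta=N^{-5/4}/4$, the training algorithm returns a head such that*

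$$\mathbb E\operatorname{err}(W)\le\frac{17\,(N^{-1/2}+\zeta)}{\gamma},\qquad \mathbb E\,\mathcal R\le25\sqrt{\frac{M(N^{-1/2}+\zeta)}{\gamma}}. \tag{3}$$

**Corollary 1.** *There is a fixed family of fewer than $2M$ tasks for which $N=O(M^2\gamma^{-2}\epsilon^{-4})$ prompts give $\mathbb E\mathcal R\le\epsilon$ on every $\gamma$-separable instance, in every dimension.*

The trained head also handles longer test prompts from arbitrary unseen deterministic tasks, as Lemma 2 shows.

### 3.4 Can Fewer Tasks Be Used?

If computation is free, they can.

**Proposition 1.** *Suppose that $T\le M$ deterministic tasks give the patterns distinct label vectors, as the $\lceil\log_2M\rceil$ binary digits do. Then $\operatorname{poly}(d,M,1/\epsilon)$ examples, tagged by task, suffice to reach risk $\epsilon$ with probability $0.99$ on every separable instance.*

Our main result shows that SQ learners cannot use this information efficiently.

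**Theorem 2** (Lower bound for every task family). *Let $d\ge M^C$ and consider either of the following classes and exponents:*

*(a) $d^{-2}$-separable instances, with $\rho=M/T$;*

*(b) $\vartheta$-incoherent instances, where $\vartheta\le\min\{1/100,1/\log M\}$, with $\rho=\dfrac{\log(M/T)}{\log(1/\vartheta)}$.*

*Assume $\rho\ge C$. Fix any $T$ tasks. Fix any SQ learner that makes at most $2^{d^c}$ queries of tolerance at least $d^{-c\rho}$ on prompts of length $l\le d^c$. Then there are an instance in the class and valid query answers for which, with probability at least $0.99$,*

$$\mathcal R\ge0.49.$$

*On the same event, the error on each training task is at least that of the best constant label minus $0.01$.*

**Remark 1.** The tasks may be noisy and may be known to the learner. In part (a), a head of rank three has zero risk on the hard instance. In part (b), the projection onto the relevant span has zero risk, and this is the selector described in [18]. For large $M$ and $\vartheta=1/\log M$, polynomial cost requires $T\ge M/(\log M)^{O(1)}$.

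Some limit on $l$ is necessary, because a query on a very long prompt could run the exhaustive search behind Proposition 1. For low-degree tests [15], no limit is needed.

**Proposition 2** (Arbitrary prompt length). *In the setting of Theorem 2, choose the hidden subspace of the hard instance uniformly at random. Draw a corpus of at most $d^{c\rho}$ examples, assigned to tasks and prompts in any fixed way. Its law is within total variation $e^{-d^c}$ of a law $Q$ such that*

$$|\mathbb E_Q\phi-\mathbb E_{Q_0}\phi|\le d^{-c}\sqrt{\operatorname{Var}_{Q_0}\phi}$$

*for every function $\phi$ of the corpus that is a polynomial of degree at most $d^c$ in the inputs. Here $Q_0$ is a fixed law under which the labels are independent of the inputs.*

### 3.5 Is the Trade-Off Tight?

**Theorem 3** (Matching upper bounds). *Let $T\le M$. In each case below there are a family of at most $T$ deterministic tasks and an SQ learner, using single examples, that reaches risk $\epsilon$ on every instance of the class. Its cost and running time are at most:*

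*(a) $(2d/\gamma)^{O(M/T)}\operatorname{poly}(M/\epsilon)$ for $\gamma$-separable instances, if $T\ge2\sqrt M+2$;*

*(b) $(2d)^{O(1+\log(M/T)/\log(1/\vartheta))}\operatorname{poly}(M/\epsilon)$ for $\vartheta$-incoherent instances, if $T\ge\lceil\log_2M\rceil$.*

*The output is a hard-attention head on a learned token embedding.*

**Remark 2.** When $\vartheta\le M^{-\Omega(1)}$, part (b) gives polynomial time with $\lceil\log_2M\rceil$ tasks. The computational value of task diversity is therefore invisible under exact orthogonality and small noise.

### 3.6 Does It Help to Draw the Tasks at Random?

The instance in Theorem 2 depends on the tasks. The next result fixes the instance first, at the price of a small target error.

**Theorem 4** (Random tasks). *For every integer $K\ge1$ there is a constant $C_K$ with the following property. Let $M\ge C_KT$, let the family of $T$ deterministic tasks be drawn from any distribution, and let $d$ be sufficiently large in terms of $M$ and $K$. Fix any SQ learner of cost at most $d^K$ with $l\le d^c$. Then there are a $d^{-2}$-separable instance, chosen before the tasks are drawn, and valid query answers for which*

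$$\mathcal R\ge\tfrac13\big(3M2^{M^2}\big)^{-5}$$

*with probability at least $0.9$.*

**Corollary 2.** *Consider $T=T(M)\le M$ deterministic tasks, possibly chosen at random, and prompts of length at most $d^c$. For large $M$, some choice of tasks admits an SQ learner of cost $\operatorname{poly}(d,M,1/\gamma,1/\epsilon)$ that reaches risk $\epsilon$ with probability $1/2$ on all $\gamma$-separable instances if and only if $T=\Omega(M)$.*

## 4 Conclusion and Future Works

On worst-case separable data, logarithmically many tasks determine an in-context feature selector, but efficient SQ pretraining needs linearly many. With a linear number of uncorrelated tasks, one-shot SGD on the hinge loss is enough.

Three questions remain open. Our lower bounds cover SQ learners and low-degree tests, and we do not prove hardness for all algorithms. For random tasks, we do not know whether the barrier persists at constant target error. Finally, Theorem 1 does not cover long training prompts or joint training of the value and MLP layers.

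## A Proof of the main theorems

We state six lemmas here and prove them in Appendix B. The first is a biased version of the Perceptron argument [20].

**Lemma 1.** *Let $(\psi,z)$ be random, with $\|\psi\|\le1$, $z\in\{\pm1\}$ and $z\langle w_*,\psi\rangle\ge\gamma$ for some $\|w_*\|\le1$. Say that $w$ errs if $\mathbb 1[\langle w,\psi\rangle>0]\ne\mathbb 1[z=1]$. Let $w_0=0$ and $w_{i+1}=w_i+\eta G_i$, where $\|G_i\|\le1$.*

*Suppose that, given the past, the mean of $G_i$ is within distance $\beta$ of $\mathbb E[\omega_iz\psi]$. Here the weight $\omega_i$ is at least $\omega_*>0$ where $w_i$ errs, and is zero elsewhere. Then*

$$\frac1N\sum_{i<N}\Pr(w_i\text{ errs})\le\frac{N^{-1/2}+3\beta}{\omega_*\gamma}.$$

**Lemma 2.** *Hard attention satisfies $\mathcal R\le6\sqrt{M\operatorname{err}(W)}$.*

*Moreover, fix the patterns of a prompt of length $l$, all of frequency at least $p_0$, and draw its inputs independently. Suppose the query's pattern occurs among the demonstrations and always carries the query's label. Then the error probability is at most $l\operatorname{err}(W)/p_0^2$, whatever the other labels are.*

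Call a probability measure on $\mathbb R^k$ *$D$-exact* if its moments of degree at most $D$ equal those of $\mathcal N(0,I_k)$. Put $B=\binom{k+D}{D}-1$.

**Lemma 3** (Well-separated quadratures). *Let $M\ge3$ and $D\ge1$. In each case below there are sets $Z_1,\dots,Z_M\subset\mathbb R^k$, each of size at most $B+1$ and each supporting a $D$-exact measure, with the stated properties.*

*(a) If $k=1$ and $D+1\le M$: all points satisfy $z^2\le9M$, and points of different sets are at least $1/(11M^2)$ apart.*

*(b) If $k\ge\max\{100D,10\vartheta^{-2}\log M\}$ and $B+1\le M$: all points satisfy $k/2\le\|z\|^2\le2k$, and points of different sets satisfy $|z^\top z'|\le\vartheta\|z\|\|z'\|$.*

**Lemma 4** (Hiding from all tasks at once). *Let $D\ge4$ and let the $Z_j$ be as in Lemma 3. Fix any $T$ tasks, with $M\ge(T+1)B+1$. There are points $z_j\in Z_j$ and frequencies $p_j\le2/3$ such that, in every task, the law of $z_j$ given either label of positive probability is $D$-exact.*

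*If $M/T$ exceeds a constant depending only on $B$, then independent uniform choices $z_j\in Z_j$ admit such frequencies with probability at least $0.99$.*

The last two lemmas adapt the hidden-direction method [8, 10] to prompts. Let $n$ be larger than an absolute constant, and suppose that

$$k\le M,\qquad\|z_j\|^2\le9M\le n^{1/16}.$$

Put $\delta=n^{-2}$. For $U\in\mathbb R^{n\times k}$ with orthonormal columns, let $G_{U,j}$ be the law of

$$g=U\big(\sqrt{1-\delta^2}\,z_j+\delta\xi\big)+(I-UU^\top)\xi',\qquad\xi\sim\mathcal N(0,I_k),\quad\xi'\sim\mathcal N(0,I_n), \tag{4}$$

with $\xi,\xi'$ independent. Inner products of densities are taken under the reference measure. Random frames $U,V$ are independent and uniform.

**Lemma 5.** *Suppose that the measure with masses $\pi_j$ at $z_j$ is $D$-exact, where $D\ge0$. Let $L_U$ be the density of $\sum_j\pi_jG_{U,j}$ relative to $\mathcal N(0,I_n)$, and let $L_U^{(r)}$ be its Hermite component of degree $r$. Then $L_U^{(r)}=0$ for $1\le r\le D$, and*

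$$|\langle L_U^{(r)},L_V^{(r)}\rangle|\le5\big(n^{1/16}\|U^\top V\|\big)^r,\qquad\|L_U\|^2\le e^{n^{1/8}}.$$

*In addition, $\Pr(\|U^\top V\|>n^{-1/4})\le e^{-\sqrt n/10}$.*

**Lemma 6.** *Let laws $Q_U$ have densities $\Lambda_U$ relative to $Q_0$, with $\|\Lambda_U\|^2\le e^{n^{3/8}}$. Suppose that $|\langle\Lambda_U,\Lambda_V\rangle-1|\le\kappa$ whenever $\|U^\top V\|\le n^{-1/4}$. If $|\phi|\le1$, $\tau^2\ge2\kappa$ and $\tau\ge e^{-n^{1/4}}$, then*

$$\Pr_U\big(|\mathbb E_{Q_U}\phi-\mathbb E_{Q_0}\phi|>\tau\big)\le e^{-\sqrt n/25}.$$

### A.1 Proof of Theorem 1 and Corollary 1

Let $\sigma$ be the logistic function. For a one-shot prompt, put $\psi=x_1x_2^\top$ and $s=\langle W,\psi\rangle$. Then $F=2\sigma(s)y_1$, and the negative gradient of the loss with respect to $W$ is

$$\Gamma=\mathbb 1[yF\le1]\;2\sigma'(s)\,yy_1\,\psi,\qquad\|\Gamma\|_F\le1/2.$$

The updates are $W_Q\leftarrow W_Q+\eta W_K\Gamma$ and $W_K\leftarrow W_K+\eta W_Q\Gamma^\top$.

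Put $\alpha=\eta N=N^{-1/4}/4$. By induction, throughout training,

$$\|W_K\|\le2,\qquad\|W_Q\|_F\le\alpha,\qquad\|W_K-I\|_F\le\alpha^2/2.$$

In particular $|s|\le1$. One step changes $W$ by $\eta G$, where

$$G=W_K^\top W_K\Gamma+\Gamma W_Q^\top W_Q+\eta\,\Gamma W_Q^\top W_K\Gamma .$$

Hence $\|G-\Gamma\|_F\le2\alpha^2=N^{-1/2}/8$ and $\|G\|_F\le1$.

Now condition on the two inputs and their patterns $j,j'$, and average over the task. If $yy_1=1$, the hinge is active exactly when $s\le0$. If $yy_1=-1$, it is always active. With $A_{jj'}=\frac1T\sum_tf_t(j)f_t(j')$, this gives

$$\mathbb E_t\Gamma=2\sigma'(s)\,\psi\cdot\begin{cases}\mathbb 1[s\le0],&j=j',\\[2pt] A_{jj'}-\dfrac{1+A_{jj'}}2\,\mathbb 1[s>0],&j\ne j'.\end{cases} \tag{5}$$

Set $z=1$ if $j=j'$ and $z=-1$ otherwise. The indicator terms in (5) are supported exactly on the matching errors and have sign $z$. Their weights are at least $2\sigma'(1)/4>1/11$. The remaining term has norm at most $\zeta/2$.

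Lemma 1 therefore applies with $w_*=W_*$, $\omega_*=1/11$ and $\beta=\zeta/2+N^{-1/2}/8$. This proves the first bound in (3). The second follows from Lemma 2 and Jensen's inequality.

For Corollary 1, index the patterns by distinct strings in $\{0,1\}^{\lceil\log_2M\rceil}$. Use the task $f_t(j)=(-1)^{\langle t,j\rangle}$ for every string $t$ of that length. There are fewer than $2M$ tasks, and $\zeta=0$. ∎

### A.2 Proof of Theorem 2

**Parameters.** In case (a), take

$$k=1,\qquad D=\Big\lfloor\frac{M-1}{T+1}\Big\rfloor,\qquad n=\lfloor\sqrt d\rfloor-1.$$

In case (b), take

$$k=\lceil10\vartheta^{-2}\log M\rceil,\qquad D=\lfloor\rho/5\rfloor,\qquad n=d.$$

In case (b) we have $k+1\le\vartheta^{-4}$, so

$$(T+1)(B+1)\le2T(k+1)^D\le2T(M/T)^{4/5}\le M.$$

We also have $D\le\log M\le k/100$.

Thus in both cases the hypotheses of Lemmas 3 and 4 hold, with $\max\{4,\rho/10\}\le D\le M$, $k\le M$ and $9M\le n^{1/16}$. Take $(z_j)$ and $p$ from Lemma 4.

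**The instance.** For pattern $j$, draw $g$ from (4), conditioned on $\|\xi\|\le\sqrt n$ and $\|g\|\le2\sqrt n$. This conditioning changes $G_{U,j}$ by $e^{-\Omega(n)}$ in total variation.

In case (a), let $x=(1,g,g\otimes g)/(6n)$, padded with zeros to dimension $d$. Then $\|x\|\le1$. The scalar $v=U^\top g$ is within $n^{-3/2}$ of $\sqrt{1-\delta^2}z_j$. So $|v-v'|\le2n^{-3/2}$ for equal patterns. By Lemma 3(a), $|v-v'|\ge2n^{-1/2}$ for different patterns. Therefore the score

$$\frac2n-(v-v')^2 \tag{6}$$

is at least $1/n$ for equal patterns and at most $-1/n$ otherwise.

The quantities $1,v,v^2$ are linear in $x$. Hence (6) is a bilinear form in $x,x'$ of rank three and Frobenius norm at most $3(6n)^2$. The margin is at least $1/(108n^3)\ge d^{-2}$.

In case (b), let $x=g/\sqrt k$. Then (2) holds with

$$\mu_j=\frac{Uz_j}{\|z_j\|},\qquad\lambda=\frac{\sqrt{1-\delta^2}\,\|z_j\|}{\sqrt k},\qquad\nu=\frac{(I-UU^\top)\xi'}{\sqrt k},\qquad o=\frac{\delta U\xi}{\sqrt k}.$$

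Here $\|o\|\le n^{-3/2}\le\vartheta$, since $k\le M$ implies $\vartheta\ge M^{-1/2}$.

In both cases the map from $g$ to $x$ does not depend on $U$. We may therefore treat all queries as functions of the $g$'s and the labels.

**One query.** Fix a task $t$ and ignore the conditioning for now. Let $Q_U$ be the law of a labeled prompt, which has $l+1\le n^{1/4}$ examples. Under $Q_0$, let the $g$'s be standard Gaussian, and let the labels be independent of them and of each other, with mean $\sum_jp_jf_t(j)$.

The density $\Lambda_U$ is a product over the examples. Given its label, each factor is a mixture as in Lemma 5, and it is $D$-exact by Lemma 4. Thus $\|\Lambda_U\|^2\le e^{n^{3/8}}$. When $\|U^\top V\|\le n^{-1/4}$,

$$|\langle\Lambda_U,\Lambda_V\rangle-1|\le\big(1+10n^{-3(D+1)/16}\big)^{l+1}-1\le20n^{(1-3D)/16}\le\tfrac18n^{-D/8}. \tag{7}$$

Apply Lemma 6 with $\tau=\frac12n^{-D/16}$, and then restore the conditioning. Except for an $e^{-\sqrt n/25}$ fraction of frames, the mean of a fixed query is within $n^{-D/16}\le d^{-c\rho}$ of its mean under $Q_0$.

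**The learner.** Fix its random bits and answer every query with its mean under $Q_0$. The resulting queries and the output predictor $h$ do not depend on $U$. By a union bound, these answers are valid except for a $2^{d^c}e^{-\sqrt n/25}$ fraction of frames.

For a test pair $(a,b)$, the three inputs have law $G_{U,a}\otimes G_{U,b}\otimes G_{U,a}$ or $G_{U,a}\otimes G_{U,b}\otimes G_{U,b}$. Compare each law with three independent standard Gaussians. Lemma 5 with $D=0$ gives $\kappa\le40n^{-3/16}$, so Lemma 6 applies with $\tau=0.01$.

Outside a $2M^2e^{-\sqrt n/25}$ fraction of frames, the two means of $h$ therefore differ by at most $0.04$ for every pair, including after conditioning. The error on every pair is then at least $\frac12-\frac{0.04}4=0.49$.

Finally, the indicator that $h$ errs on a prompt of training task $t$ is one more query. Under $Q_0$ the hidden label is independent of the prompt, so $h$ does no better than a constant label.

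The total exceptional fraction is below $0.01$. Averaging over the learner's random bits gives one frame $U$ for which all these events hold with probability at least $0.99$. For that frame, the oracle returns the $Q_0$-mean whenever this is a valid answer. ∎

### A.3 Proof of Proposition 2

Let the corpus contain $S\le n^{D/8}$ examples. Let $Q=\mathbb E_UQ_U$, without the conditioning, and let $Q_0$ be as in A.2. The conditioning costs at most $Se^{-\Omega(n)}$ in total variation.

A polynomial of degree $d^c$ in the inputs has degree at most $n^{1/4}$ in the $g$'s. Let $\Lambda^{\le}$ be the projection of $dQ/dQ_0$ onto functions of that degree, with arbitrary dependence on the labels. Expand $\|\Lambda^\le\|^2$ over two independent frames $U,V$ and over the Hermite degrees $r_1,\dots,r_S$ of the examples.

By Lemma 5, a term vanishes unless every $r_i$ is zero or exceeds $D$. Each nonzero degree contributes a factor of magnitude at most $5(n^{1/16}\|U^\top V\|)^{r_i}$. For total degree $r\le n^{1/4}$,

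$$\mathbb E\|U^\top V\|^r\le n^{-r/4}+e^{-\sqrt n/10}\le2n^{-r/4}.$$

Summing the terms gives

$$\|\Lambda^\le\|^2-1\le2\Big[\big(1+10n^{-3(D+1)/16}\big)^S-1\Big]\le40n^{-7/16}.$$

The Cauchy–Schwarz inequality completes the proof. ∎

### A.4 Proof of Theorem 3 and Proposition 1

**From task predictors to a head.** Suppose the tasks give the patterns distinct label vectors, and that we have a classifier $h_t$ of error at most $\epsilon'$ for each task $t$. Embed $x$ as $(h_1(x),\dots,h_T(x),1)$ and use the bilinear score

$$\sum_th_t(x)h_t(x')-(T-1).$$

This score is positive exactly when the two predicted label vectors agree. Its matching error is at most $2T\epsilon'$. By Lemma 2, taking $\epsilon'=\epsilon^2/(72MT)$ gives risk at most $\epsilon$.

**Proposition 1.** Choose $x_j^\circ\in\operatorname{supp}\mathcal D_j$ and put $\ell_j(x)=x^\top W_*x_j^\circ$. This function is at least $\gamma$ on pattern $j$ and at most $-\gamma$ on the other patterns. Each task is therefore realized by a union of at most $M$ halfspaces. This class has VC dimension $O(dM\log M)$, so a consistent hypothesis learns the task from polynomially many examples [3].

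**The task family.** Suppose $T\ge2\sqrt M+2$ and put $m=\lfloor T/2\rfloor$. Give pattern $j\in\{0,\dots,M-1\}$ the two digits

$$j\bmod m\qquad\text{and}\qquad(j+\lfloor j/m\rfloor)\bmod m.$$

They determine $j$, because $M\le m^2$. Use one indicator task for each value of each digit. Every task is then positive on at most $r=\lceil M/m\rceil\le4M/T$ patterns.

For smaller $T$, which occurs only in part (b), use the binary digits and put $r=M$. In both situations $\log r=O(1+\log(M/T))$.

**Polynomial representations.** Let $J$ be the set of positive patterns of a task. In case (a), take

$$q(x)=-\prod_{j\in J}\big(-\ell_j(x)\big).$$

At most one factor is negative. So $q$ has the sign of the label, and $|q|\ge\gamma^r$. Its degree is at most $r$, and its coefficient tensor has norm at most one.

In case (b), $\mu_j^\top x\ge1/4$ on pattern $j$ and $|\mu_j^\top x|\le3\vartheta$ on the others. Take

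$$q(x)=\sum_{j\in J}(4\mu_j^\top x)^{2s}-\frac12,$$

where $s$ is the least positive integer with $r(12\vartheta)^{2s}\le1/4$. Then $q$ has the sign of the label and $|q|\ge1/4$. Moreover, $s=O(1+\log r/\log(1/\vartheta))$.

**Learning.** Let $\psi(x)$ list the tensor powers of $x$ up to the relevant degree, scaled into the unit ball. The task is linearly separable in these features. Its margin is $\gamma'=(\gamma/2)^{O(r)}$ in case (a) and $\gamma'=(2d)^{-O(s)}/M$ in case (b).

Estimate $G_i=\frac12\mathbb E\big[\mathbb 1[w_i\text{ errs}]\,y\psi\big]$ coordinate by coordinate, to Euclidean accuracy $\gamma'\epsilon'/24$. By Lemma 1, one of the first $O((\gamma'\epsilon')^{-2})$ iterates has error at most $\epsilon'/2$. One further query per iterate identifies an iterate with error at most $\epsilon'$. Counting the coordinates gives the stated bounds. ∎

### A.5 Proof of Theorem 4 and Corollary 2

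Take $k=1$ and $D=40K$. Choose $C_K$ large enough for Lemma 3(a) and the second part of Lemma 4. By averaging, there is one choice of $(z_j)$ that works for a set $\mathcal G$ of task families of probability at least $0.99$. Note that $|\mathcal G|\le2^{M^2}$.

For each $\varphi\in\mathcal G$, let $p^\varphi$ be the corresponding frequencies, and draw an independent uniform direction $U_\varphi\in\mathbb R^n$. Here $n=\lfloor\sqrt{d/|\mathcal G|}\rfloor-1$.

To generate an input, choose $\varphi\in\mathcal G$ uniformly and $j\sim p^\varphi$. Draw $g$ as in A.2 with direction $U_\varphi$, and output

$$x=e_\varphi\otimes(1,g,g\otimes g)/(6n).$$

The quantities $1$, $v=U_\varphi^\top g$ and $v^2$ are still linear in $x$. All components share the same points $z_j$. Hence (6) separates this instance, with margin at least $1/(108n^3|\mathcal G|)\ge d^{-2}$. Its pattern frequencies are at most $2/3$.

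Suppose that the drawn family is $\varphi\in\mathcal G$, and condition on the directions of all other components. A prompt of the mixture can be simulated from a prompt of component $\varphi$. To do so, replace each example, with probability $1-1/|\mathcal G|$, by an example from the other components.

For large $d$ we have $n^{-D/16}\le d^{-K}$, so the argument of A.2 applies. With probability at least $0.99$ over $U_\varphi$ and the learner's bits, the predictor has error at least $0.49$ on every pair when all three test inputs come from component $\varphi$.

The two most frequent patterns under $p^\varphi$ each have frequency at least $1/(3M)$. Put $\theta=1/(3M|\mathcal G|)$. The test selects this pair with probability at least $\theta^2$. Given its pattern, each of the three inputs comes from component $\varphi$ with probability at least $\theta$. Thus $\mathcal R\ge0.49\,\theta^5$.

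This event has overall probability at least $0.98$. Averaging over the directions fixes a single instance and proves Theorem 4.

For Corollary 2, sufficiency is Theorem 3(a). For necessity, a learner of polynomial cost has cost at most $d^K$, for one fixed $K$, whenever $\gamma=d^{-2}$ and $d\ge\max\{M,1/\epsilon\}$. If $M/T$ is unbounded, choose $M\ge C_KT$ and take $\epsilon$ below the bound in Theorem 4. Letting $d$ grow gives a contradiction. ∎

## B Proof of key lemmas

### B.1 Proof of Lemma 1

The margin assumption gives

$$\mathbb E\langle w_N,w_*\rangle\ge\eta\omega_*\gamma\sum_{i<N}\Pr(w_i\text{ errs})-\eta\beta N.$$

Where $w_i$ errs, we have $z\langle w_i,\psi\rangle\le0$. Therefore

$$\mathbb E\|w_{i+1}\|^2\le\mathbb E\|w_i\|^2+2\eta\beta\,\mathbb E\|w_i\|+\eta^2.$$

Let $R^2=\max_{i\le N}\mathbb E\|w_i\|^2$. Summing gives $R^2\le2\eta\beta NR+\eta^2N$, so $R\le2\eta\beta N+\eta\sqrt N$. Combine this with $\mathbb E\langle w_N,w_*\rangle\le R$. ∎

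### B.2 Proof of Lemma 2

Let $e_{ba}$ be the matching error conditioned on key pattern $b$ and query pattern $a$. Then $\operatorname{err}(W)=\sum_{a,b}p_ap_be_{ba}$. Hard attention is correct if every demonstration is matched correctly.

Since $1-\sum_jp_j^2\ge1/3$, symmetry and the Cauchy–Schwarz inequality give

$$\mathcal R\le3\sum_ap_ae_{aa}+3\sum_{a\ne b}p_ap_be_{ba}\le3\sqrt{M\operatorname{err}(W)}+3\operatorname{err}(W).$$

This proves the first claim. For the second, use $e_{ba}\le\operatorname{err}(W)/p_0^2$ and a union bound over the demonstrations. ∎

### B.3 Proof of Lemma 3

**(a)** Put $m=D+1$. For $u\in[0,1]$, let $J_u$ be the symmetric tridiagonal $m\times m$ matrix with off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$ and diagonal $(0,\dots,0,u)$.

A closed walk from index $1$ of length at most $2m-2$ cannot use the last diagonal entry. So the spectral measure of $J_u$ at $e_1$ has the same moments, up to that degree, as the infinite Hermite Jacobi matrix. These are the Gaussian moments. Let $Z_j$ be the spectrum of $J_{j/M}$. Its points satisfy $|z|\le2\sqrt m+1\le3\sqrt M$.

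The characteristic polynomial of $J_u$ is $He_m-uHe_{m-1}$, where $He_m$ is the monic Hermite polynomial. Consecutive Hermite polynomials have no common zero. Hence $R=He_m/He_{m-1}$ equals $j/M$ on $Z_j$.

The identities $He_m'=mHe_{m-1}$ and $He_{m-1}'=zHe_{m-1}-He_m$ give

$$R'=m-zR+R^2.$$

Thus $|R'|\le11M$ wherever $|z|\le3\sqrt M$ and $|R|\le2$. Between points of different sets, $R$ either changes by at least $1/M$ while staying in $[-2,2]$, or travels from $[0,1]$ out of $[-2,2]$. In both cases the distance is at least $1/(11M^2)$.

**(b)** The $D$-point Gauss quadrature of $\chi_k^2$ is exact to degree $2D-1$. Its nodes are the eigenvalues of the Laguerre Jacobi matrix. This matrix has diagonal entries $k+4i$ for $0\le i<D$, and off-diagonal entries $2\sqrt{i(i+k/2-1)}$ for $1\le i<D$. Since $k\ge100D$, Gershgorin's theorem places the nodes in $[k/2,2k]$.

Draw $\|z\|^2$ from this quadrature, and draw the direction of $z$ independently and uniformly. The resulting measure is $D$-exact. Carathéodory's theorem reduces it to a $D$-exact measure on at most $B+1$ of its points.

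Let $Z_1,\dots,Z_M$ be independent uniform rotations of this finite set. Two points in different sets violate the overlap bound with probability at most $2e^{-k\vartheta^2/2}\le2M^{-5}$. There are at most $M^4$ such pairs, so some choice of rotations has no violation. ∎

### B.4 Proof of Lemma 4

We use the colorful Carathéodory theorem [2]: *given at least $P+1$ sets in $\mathbb R^P$, each containing $0$ in its convex hull, one can select a point from each set so that $0$ lies in the convex hull of the selected points.*

Let $H(z)\in\mathbb R^B$ list the Hermite polynomials of degrees $1$ to $D$. Put $P=(T+1)B$ and

$$\mathcal C_j=\big\{(1,f_1(j),\dots,f_T(j))\otimes H(z):z\in Z_j\big\}\subset\mathbb R^P.$$

Each $\mathcal C_j$ has $0$ in its convex hull, because $Z_j$ supports a $D$-exact measure. The theorem gives points $z_j\in Z_j$ and a probability vector $p$ with

$$\sum_jp_jH(z_j)=0,\qquad\sum_jp_jf_t(j)H(z_j)=0\quad\text{for all }t.$$

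Given label $y$ in task $t$, the probability of pattern $j$ is proportional to $p_j(1+yf_t(j))$. This conditional law is therefore $D$-exact.

To bound $p_j$, let $a$ be the first coordinate of $z_j$, and put

$$q(w)=1+aw+\tfrac12(a^2-1)(w^2-1).$$

The Gaussian mean of $q^2$ is $q(a)=(3+a^4)/2$. Since $D\ge4$, we get $p_jq(a)^2\le q(a)$. Hence $p_j\le2/3$.

Now choose the $z_j$ at random, and let $u_j\in\mathcal C_j$ be the corresponding vectors. If their convex hull misses $0$, its minimum-norm point $w$ satisfies $\langle w,u_j\rangle>0$ for all $j$. By Carathéodory's theorem, $w$ is also the minimum-norm point of the hull of some $P+1$ of these vectors.

Fix those $P+1$ indices and condition on their vectors, which determine $w$. Every other $\mathcal C_j$ contains a point whose inner product with $w$ is nonpositive. That point is chosen with probability at least $1/(B+1)$. Writing $x=M/(P+1)$, the failure probability is at most

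$$\binom M{P+1}\Big(1-\frac1{B+1}\Big)^{M-P-1}\le\Big(e\,x\,e^{-(x-1)/(B+1)}\Big)^{P+1}.$$

This is below $0.01$ once $x$ is large in terms of $B$. ∎

### B.5 Proof of Lemma 5

Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^k$. Mehler's formula gives $L_U^{(r)}(g)=a_r(U^\top g)$, where

$$a_r=(1-\delta^2)^{r/2}\sum_{|\alpha|=r}\Big(\sum_j\pi_jh_\alpha(z_j)\Big)h_\alpha .$$

By exactness, $a_r=0$ for $1\le r\le D$. The same formula gives, for $0\le s<1$,

$$\sum_\alpha s^{|\alpha|}h_\alpha(z)^2=(1-s^2)^{-k/2}\exp\frac{s\|z\|^2}{1+s}. \tag{8}$$

At $s=n^{-1/16}$, the right side is at most $e^{3/2}<5$ for every $z_j$. By convexity, $\|a_r\|^2\le5n^{r/16}$. At $s=1-\delta^2$, equation (8) and convexity give

$$\|L_U\|^2\le\delta^{-k}e^{9M}\le e^{n^{1/8}}.$$

In the singular bases of $U^\top V$, the coordinates of $U^\top g$ and $V^\top g$ form independent Gaussian pairs. Their correlations are the singular values. Hence

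$$\big|\mathbb E\,a_r(U^\top g)a_r(V^\top g)\big|\le\|U^\top V\|^r\|a_r\|^2,$$

which proves the correlation bound.

For the last claim, take a $1/4$-net of the unit sphere of $\mathbb R^k$ with at most $9^k$ points. Then $\|U^\top V\|$ is at most twice the largest value of $|\langle Ua,Vb\rangle|$ over points $a,b$ of the net. The spherical tail bound gives

$$\Pr\big(\|U^\top V\|>n^{-1/4}\big)\le2\cdot81^ke^{-\sqrt n/8}\le e^{-\sqrt n/10}.\qquad∎$$

### B.6 Proof of Lemma 6

Let $\mathcal B$ be the set of frames with $\mathbb E_{Q_U}\phi-\mathbb E_{Q_0}\phi>\tau$, and suppose that it has probability $\beta>0$. By the Cauchy–Schwarz inequality and Lemma 5,

$$\tau^2\le\big\|\mathbb E[\Lambda_U-1\mid U\in\mathcal B]\big\|^2=\mathbb E\big[\langle\Lambda_U,\Lambda_V\rangle-1\mid U,V\in\mathcal B\big]\le\kappa+\beta^{-2}e^{n^{3/8}-\sqrt n/10}.$$

Thus $\beta^2\le2\exp(2n^{1/4}+n^{3/8}-\sqrt n/10)$. Apply the same argument to $-\phi$ and add the two bounds. ∎

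## C Related works

**Training analysis and task diversity in ICL.** The pattern model and the selection mechanism come from [18, 17]. Related softmax dynamics are studied in [12, 6] under structural assumptions on the features. Theorem 1 replaces such assumptions by realizability with a margin, but it trains fewer layers than [18, 17] and uses one-shot prompts. The results on task diversity in [16, 19, 25] concern linear attention and give no lower bounds for general learners.

**Multi-task learning and coarse labels.** Collins et al. [5] observed that pairwise uncorrelated tasks induce a contrastive objective. They used this to recover a subspace from Gaussian inputs, and they showed that a single random task can fail to reveal it. Theorem 1 uses their kind of task condition without assuming an input law. Fotakis et al. [11] simulate queries on fine labels from information-preserving coarse labels. Diakonikolas et al. prove SQ hardness of multiclass linear classification for certain partial-label channels [7] and singular noise matrices [9]. Theorem 2 holds for every small family of tasks, and on the narrower class of data that a single attention head can match.

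**Proof techniques.** The Perceptron argument [20], the cancellation of symmetric noise by a linear loss [24], polynomial threshold representations [14], and the passage from moment matching to SQ and low-degree bounds [8, 10, 15] are established tools. Tensoring before applying the colorful Carathéodory theorem follows Sarkaria's proof of Tverberg's theorem [22], and random colorful selections appear in [23]. The new step is to take well-separated Gaussian quadratures as the color classes. This produces one separable input distribution that hides from an arbitrary prescribed family of tasks.
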